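# Positive Pairs Suffice for Efficient Multiclass Co-Training under Bounded Dependency

Claude

*Autonomous unpublished manuscript*

## Abstract

Co-training and contrastive learning replace labels with unlabeled pairs of examples that share a class. Their statistical guarantees usually rest on an optimization step that is not known to be tractable. For linear separators, the known efficient algorithms handle two classes and need either independence given the label or geometric restrictions on the data. We treat any number $K$ of classes and arbitrary input distributions, when the two views are produced by the same random mechanism. We show that *every concept class that is efficiently learnable from statistical queries is efficiently learnable from such pairs, with a number of labels that does not depend on the class or on the dimension*. Under independence given the label, and under a much weaker spectral condition, the running time is polynomial in all parameters, including $K$. Under any fixed bound $U$ on a class-conditional $\chi^2$ dependency, the optimal $O(U/\varepsilon)$ labels suffice, in polynomial time for each fixed error $\varepsilon$.

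## 1 Introduction

Two augmentations of an image, or two passages of a document, usually belong to the same class even when that class is unknown. Co-training [2] and contrastive learning [9, 10] use such pairs to learn from very few labels. With unlimited computation, the pairs reveal which inputs belong together, and labels are needed only to name the groups. It is much less clear when this can be done in polynomial time.

For two classes and views that are independent given the label, Blum and Mitchell [2] reduced the task to learning with random label noise, given a weak initial predictor. Balcan and Blum [3] deduced that linear separators can be learned from one label. They then asked whether independence can be weakened in a nontrivial way while keeping an efficient algorithm [4]. Blum and Mansour [5] achieved this for homogeneous separators with a margin on centered data, leaving arbitrary distributions open. With three or more classes there is an obstacle even under independence, because multiclass linear classification with random label noise is hard for statistical query algorithms [8].

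Our approach to both problems resembles the subnetwork viewpoint that Craig, Andle, Nowak and Yasaei Sekeh [1] introduced for adversarial robustness. They judge a frozen subnetwork by the existence of a good head, consider heads that are linear in all earlier layers, and extend guarantees across layers using class-conditional dependency. We use a dependency measure of the same kind and grow a network whose best head is never computed. A dependency bound confines that unknown head to a small set, and the set can be found from unlabeled pairs. This leads to the following claim:

> *If the two views have bounded dependency, then a frozen subnetwork with no accurate linear head can be improved efficiently, using at most a coarse estimate of its best head.*

**Contributions.** (1) We give a **polynomial-time reduction** from $K$-class learning with pairs to binary statistical query learning, with label complexity independent of the concept class. (2) We **answer the question of [4] affirmatively for identically generated views**, with no margin, homogeneity or centering assumption. (3) For every fixed level of dependency and accuracy, we attain the **optimal number of labels** in polynomial time.

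## 2 Subnetwork Sufficiency

**Notations.** The input space $\mathcal X$ is a finite set of bit strings. A latent variable $W$ is drawn, and two views $X,X'$ are then drawn independently from the same law $p(\cdot\mid W)$. The class $Y\in\{1,\dots,K\}$, $K\ge2$, is determined by $W$ and also by either view: $Y=y(X)=y(X')$. Independence given the label is the case $W=Y$. The learner can draw unlabeled pairs $(X,X')$ and labeled examples $(X,Y)$.

Let $\nu$ be the law of $X$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\nu)$, and $|\cdot|$ for the Euclidean norm. Let $e_c$ be the indicator of class $c$, with $\pi_c=\mathbb E e_c>0$. Define
$$Tf(x)=\mathbb E[f(X')\mid X=x].$$
This operator is self-adjoint and satisfies $Te_c=e_c$. Since $\langle f,Tf\rangle=\mathbb E\big[\mathbb E[f(X)\mid W]^2\big]$, its eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ lie in $[0,1]$. We pad this list with zeros.

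**Definition 1** (Dependency). The *dependency* of the model is
$$\operatorname{tr}T=\mathbb E\,\frac{p(X\mid W)}{\nu(X)}=\sum_{c=1}^K\mathbb E\left[\frac{p(X\mid W)}{p(X\mid Y=c)}\,\middle|\,Y=c\right]=K+\sum_{c=1}^K\chi^2_c ,$$
where $\chi_c^2$ is the $\chi^2$ mutual information of $X$ and $W$ within class $c$. The *dependency below scale* $\alpha$ is $s(\alpha)=\sum_l\min(\lambda_l,\alpha)$.

The expected density ratio above is of the kind bounded in Assumption A2 of [1], here taken between the latent variable and a view.

A *subnetwork* is a list $\psi=(f_1,\dots,f_n)$ of at most $N$ units $f_k:\mathcal X\to[-1,1]$. A unit may read the input and all earlier units, and it is frozen once appended. Put
$$\Sigma=\mathbb E[\psi(X)\psi(X)^\top],\qquad C=\mathbb E[\psi(X)\psi(X')^\top],\qquad b_c=\mathbb E[e_c\psi].$$
When a unit is appended, the new entries of $\Sigma$ and $C$ are estimated from fresh pairs to accuracy $\zeta$, where $2N^2\zeta\le1$. Old entries are never estimated again. From the symmetric estimates $\hat\Sigma,\hat C$ we form
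$$S=\hat\Sigma+2I,\qquad D=\hat C+N\zeta I .$$
Statements about a subnetwork assume that these estimates are accurate. Appendix A accounts for the failure probability.

**Definition 2** (Sufficient Subnetwork). The *ideal head* for class $c$ is $q_c=\theta_c^\top\psi$, where $\theta_c=S^{-1}b_c$. Let $\Phi_c=\langle e_c,q_c\rangle$ and $\Phi=\sum_c\Phi_c$. The subnetwork is *$\gamma$-sufficient* if $\Phi\ge1-\gamma$.

Neither $q_c$ nor $\Phi$ is available to the learner. Nevertheless, a sufficient subnetwork of any size can be completed with few labels.

**Theorem 1.** *Let $\psi$ be $\gamma$-sufficient and let $\operatorname{tr}T\le U$. Given $\ell$ fresh labeled examples $(x_k,y_k)$, the classifier*
$$x\mapsto\arg\max_c\sum_{k:\,y_k=c}\psi(x_k)^\top S^{-1}DS^{-1}\psi(x)\tag{1}$$
*has expected error at most $8\gamma+8U/\ell$.*

All proofs are in Appendix A. We next show that a sufficient subnetwork can be built efficiently.

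### 2.1 Sufficiency guarantees

**Assumptions.** Let $\mathcal C$ be a class of functions $\mathcal X\to\{\pm1\}$.

**A1:** For all $i\ne j$, some concept in $\mathcal C$ equals $+1$ on class $i$ and $-1$ on class $j$.

**A2:** $\mathcal C$ has a distribution-free weak statistical query (SQ) learner $L$ of cost $t\ge2$ [15]. That is, for every distribution of $(x,\sigma)$ labeled by a concept in $\mathcal C$, the following holds. The learner asks queries $Q:\mathcal X\times\{\pm1\}\to[-1,1]$ and receives $\mathbb EQ$ up to an adversarial error of $1/t$. With probability at least $1/2$, it outputs $h:\mathcal X\to[-1,1]$ with $\mathbb E[\sigma h(x)]\ge1/t$. Inputs have at most $t$ bits. Whatever the answers, $L$ halts in $t$ steps, and its queries and output can be evaluated in $t$ steps.

Halfspaces over $b$-bit points of $\mathbb R^d$ satisfy A2 with $t=\operatorname{poly}(d,b)$ [16]. Hence all multiclass linear classifiers are covered.

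For a target error $\varepsilon\in(0,1)$, fix
$$\gamma=\frac{\varepsilon}{100},\qquad\kappa=\frac{\gamma}{16K},\qquad\omega=\frac{\gamma}{8K^2},\qquad\xi=\frac{\gamma\kappa^2}{128}=\Theta\!\left(\frac{\varepsilon^3}{K^2}\right).$$

**Theorem 2.** *Assume A1 and A2, and suppose that $s(\alpha)\le\xi$ for a known $\alpha\in(0,1]$. There is an algorithm that runs in time $\operatorname{poly}(t,1/\alpha)$, uses $O(\xi/\alpha^3)$ labeled examples, and with probability at least $4/5$ outputs a classifier of error at most $\varepsilon$.*

Neither the condition on $s$ nor the number of labels involves $t$. Since $s(\alpha)\ge K\alpha$, the quantity $1/\alpha$ dominates both $K$ and $1/\varepsilon$.

**Corollary 1.** *Assume A1 and A2. In each case below, error $\varepsilon$ is attainable in time polynomial in $t$, $K$, $m$ and $1/\varepsilon$.*

| Condition on the views | Bound on $s(\alpha)$ | Labels |
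|---|---|---|
| Independent given the label | $K\alpha$ | $O(K^7/\varepsilon^6)$ |
| $\sum_c\chi^2_c\le\xi/2$ | $K\alpha+\xi/2$ | $O(K^7/\varepsilon^6)$ |
| $\operatorname{rank}T\le m$, e.g. $W$ takes $m$ values | $m\alpha$ | $O(m^3K^4/\varepsilon^6)$ |
| $\lambda_l\le(m/l)^{1+p}$ for a fixed $p>0$ | $(1+1/p)\,m\alpha^{p/(1+p)}$ | $\operatorname{poly}(m,K,1/\varepsilon)$ |

The last two cases allow strong dependency within each class.

Theorem 2 is obtained by repeating a single step. Let $r$ be the least odd integer with $2^r\ge16t$. For a parameter $\Lambda\ge1/2$, put
$$\Gamma=\sum_{k=0}^{r-1}\Lambda^{2k},\qquad\eta=\frac{\omega}{(2\Lambda)^r},\qquad\beta=\frac1{r\Gamma}\Big(\frac{\kappa\omega}{8t}\Big)^2,\qquad\Delta=\frac{\beta^2}{512\,t}.$$

**Definition 3** (Proposal). A *proposal* consists of classes $i\ne j$, real functions $g_i,g_j$, and a vector-valued function $\varphi$, all linear in $\psi$. Its *region* is
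$$R=\{g_i\ge\kappa,\ g_j\ge\kappa,\ |\varphi|\le\Lambda\kappa\}.$$
It is *valid* if $\nu(R)\ge\omega$ and, for both $c\in\{i,j\}$:

- $q_c-g_c=\delta_c^\top\varphi$ for some vector $\delta_c$ with $|\delta_c|\le1$;
- $\nu\big(R\cap\{|q_c-g_c|>\kappa/2\}\big)\le\eta$.

**Lemma 1.** *Assume A1, A2 and $N^2\zeta^2\le\Delta$. Given a valid proposal, Algorithm 1 uses no labels and appends one unit that increases $\Phi$ by at least $\Delta$ in expectation.*

**Intuition:** Reweight class $i$ by $1/q_i$ and class $j$ by $1/q_j$ inside $R$. According to the current heads, both reweighted classes equal $\nu$ restricted to $R$. In fact a concept separates them, so an SQ learner must produce a function on which the heads are wrong. Estimating the weights to the learner's tolerance would take a number of labels that grows with $t$. We avoid this by expanding $1/q_c$ in a geometric series around the coarse estimate $g_c$. The unknown weight then lies in a known kernel space, and a random section of that kernel makes progress.

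**Arbitrary Bounded Dependency:** A bound on $\operatorname{tr}T$ alone does not make $s(\alpha)$ small, because the spectrum may be long and flat. In that case we find proposals by random guessing.

**Theorem 3.** *Assume A1 and A2, and suppose that $\operatorname{tr}T\le U$ for a known $U$. There is an algorithm that runs in time $t^{\tilde O(UK^2/\varepsilon^3)}$, uses $O(U/\varepsilon)$ labeled examples, and with probability at least $4/5$ outputs a classifier of error at most $\varepsilon$. The subnetwork is built without labels.*

Here $\tilde O$ hides a factor logarithmic in $U/\varepsilon$, and $K\le U$.

**Question:** Could a slower algorithm use fewer labels than Theorem 3?

### 2.2 Further Theoretical Insights

Once the concept class is rich enough, at most a constant factor can be saved.

**Proposition 1.** *Let $U\ge3$ be an integer, let $\varepsilon\le1/32$, and suppose that $\mathcal C$ shatters $U$ points. Suppose an algorithm reaches error $\varepsilon$ with probability $4/5$ on every two-class model satisfying A1 and $\operatorname{tr}T\le U$. Then it needs more than $(U-2)/(64\varepsilon)$ labeled examples.*

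In particular, some bound on dependency is necessary for a label complexity that is independent of the concept class.

## 3 Algorithms and Analysis

### 3.1 Setup

Both algorithms start with $n_0=\lceil768/\gamma^3\rceil$ copies of the constant unit $1$. They call Algorithm 1 a prescribed number of times and then apply (1). The number of calls determines $N$. We then choose $\zeta$ to be the largest reciprocal of an integer with
$$2N^2\zeta\le\min(\xi,\Delta).$$
We may assume that $U$, $1/\varepsilon$ and $1/\alpha$ are integers. For the current subnetwork, define
$$z=S^{-1/2}\psi,\qquad A=S^{-1/2}DS^{-1/2},\qquad a_c=\mathbb E[e_cz].$$
Then $q_c=a_c^\top z$ and $\Phi_c=|a_c|^2$.

### 3.2 Growing One Unit

Let $\nu_R$ be $\nu$ conditioned on $R$.

**Algorithm 1** (input: a proposal)

1. Run $L$. Answer each query $Q$ with an estimate of $\mathbb E_{\nu_R}[Q(x,1)+Q(x,-1)]/2$. Form the estimate from those of $\operatorname{poly}(t/\omega)$ fresh unlabeled points that fall in $R$, and answer $0$ if there are none.
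2. Let $H$ consist of the constant $1$, the output of $L$, and the functions $Q(\cdot,1)$ and $Q(\cdot,-1)$ for all queries $Q$.
3. Choose $c\in\{i,j\}$ and $h\in H$ uniformly, and draw $x'\sim\nu$.
4. Let $f(x)=0$ unless $x,x'\in R$, in which case let
$$f(x)=\frac{\kappa^2\,h(x)h(x')}{\Gamma\,g_c(x)g_c(x')}\sum_{k=0}^{r-1}\left(\frac{\varphi(x)^\top\varphi(x')}{g_c(x)g_c(x')}\right)^k .$$
5. Append $f$, rounded toward zero to a multiple of $\zeta$.

The definition of $R$ gives $|f|\le1$ whether or not the proposal is valid. Appending a unit never decreases $\Phi$, so validity does not have to be checked.

### 3.3 Choosing Proposals

**From labels (Theorem 2).** Take $\Lambda=1/2$ and $F=A(A+\alpha I)^{-1}$. Run $1360/\alpha$ phases, each with $\lceil2K^2/\Delta\rceil$ calls to Algorithm 1.

At the start of a phase, draw $\ell=\lceil64\xi/\alpha^2\rceil$ labeled examples. Let $\bar a_c$ be the empirical mean of $e_cz$, and store $\hat\theta_c=S^{-1/2}F\bar a_c$. These vectors are padded with zeros as the subnetwork grows. At each call, choose $i\ne j$ uniformly and use the current $S$, $F$ and $z$ to set
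$$g_c=(FS^{1/2}\hat\theta_c)^\top z,\qquad\varphi=(2\alpha F)^{1/2}z .$$

**Without labels (Theorem 3).** Take $\Lambda^2=16U/(\gamma\kappa^2)$, $m_0=\lceil4\Lambda^2\rceil$ and $\varphi=A^{1/2}z$. At each call, choose $i\ne j$ uniformly. Independently for each $c\in\{i,j\}$, draw a uniform $m\in\{0,\dots,m_0\}$, points $x_1,\dots,x_{m_0}\sim\nu$, and uniform signs $\sigma_1,\dots,\sigma_{m_0}$. Set
$$g_c=v_m^\top\varphi,\qquad v_m=\frac1{2\Lambda^2\kappa}\sum_{k=1}^m\sigma_k\varphi(x_k).$$

### 3.4 Running Time

Matrix square roots are needed only in the analysis. Put $M=(D+\alpha S)^{-1}D$, and let $\bar b_c$ be the empirical mean of $e_c\psi$. In the first rule,
$$\hat\theta_c=MS^{-1}\bar b_c,\qquad g_c=\psi^\top M\hat\theta_c,\qquad\varphi(x)^\top\varphi(x')=2\alpha\,\psi(x)^\top MS^{-1}\psi(x').$$
In the second rule, $\varphi(x)^\top\varphi(x')=\psi(x)^\top S^{-1}DS^{-1}\psi(x')$. All arithmetic is therefore rational, and the rounding keeps bit lengths from growing with depth. Evaluating the units in order, both training and prediction take time polynomial in $N$, $t$, $1/\zeta$ and the number of labels.

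## 4 Related Work

The closest algorithmic results are the binary ones of [2, 3, 5]. They allow the two views to have different distributions, which we do not. The weak dependence condition of [5] is a pointwise lower bound on a density ratio and is incomparable with our conditions. Co-training under expansion [7] assumes confident initial predictors and learners that work from positive data alone. Dasgupta, Littman and McAllester [6] prove multiclass generalization bounds without an efficient learner. Moment methods [20] use three views and a rank condition on given features. To our knowledge, no published polynomial-time algorithm learns general $K$-class linear classifiers, $K\ge3$, from pairs with a dimension-free number of labels, even under independence.

Our sampling model is the standard one in contrastive learning theory. The case $W=Y$ and the mean classifier appear in [9], and the spectral view of pairs appears in [10]. Density-ratio measures close to $\operatorname{tr}T$ control the bounds of [11, 12]. These works assume that the pretraining objective is nearly optimized over an expressive class. That two views compress a fixed set of features goes back to [13, 14], and Theorem 1 is a version of the shrinkage argument of [14]. The new part here is the efficient construction of the features.

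A similar frozen-subnetwork viewpoint appears in [1], although none of its theorems is used. Appending frozen units that correlate with a residual is the idea of cascade-correlation [22], and the potential argument is familiar from multicalibration [18]. Running an SQ learner on simulated answers to obtain a distinguishing function follows [17]. Random kernel sections are used as features in [19, 11]. Covering linear functions by perceptron updates follows [23], and Proposition 1 is the construction of [21].

## 5 Conclusion

**Discussion.** When two views are generated in the same way and have bounded dependency, unlabeled pairs can replace the precise supervision that an SQ learner requires. Labels are needed only for coarse estimates of a linear head. The results assume that both views determine the class exactly, and the proofs use the positive semidefiniteness of $T$. The output is a network, which need not belong to the original hypothesis class.

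**Looking ahead.** We have not optimized the label bound of Theorem 2, and we do not know whether $O(K/\varepsilon)$ labels suffice in time polynomial in $K$. It is also open whether the exponent in Theorem 3 must grow with $U$ and $1/\varepsilon$.

## Appendix A. Sufficiency Guarantees

With $O(\zeta^{-2}\log N)$ fresh pairs per entry, Hoeffding's inequality makes all estimates of $\Sigma$ and $C$ accurate except with probability $1/20$. We analyze the process in which any inaccurate estimate is replaced by its true value. This process differs from the actual one with probability at most $1/20$.

### A.1 Properties of the Ideal Head

Write $|\theta|_S^2=\theta^\top S\theta$.

**Lemma 2.**

*(a) $\mathbb E[zz^\top]\preceq I$, $\;0\preceq A\preceq I$, $\;a_ca_c^\top\preceq\pi_cA$, and $\lambda_l(A)\le\lambda_l+2N\zeta$ for all $l$.*

*(b) $\|q_c\|^2\le\Phi_c$ and $\|e_c-q_c\|^2\le\pi_c-\Phi_c$. In particular, $0\le\Phi\le1$.*

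*(c) If $\psi'$ extends $\psi$ and $\theta_c$ is padded with zeros, then $|\theta_c'-\theta_c|_{S'}^2=\Phi_c'-\Phi_c$.*

*(d) Appending a unit $f$ increases $\Phi_c$ by at least $\frac14\big(|\langle e_c-q_c,f\rangle|-N\zeta\big)_+^2$.*

*Proof.* (a) The estimation errors have operator norm at most $N\zeta\le1/2$, and $C\preceq\Sigma$. Hence
$$\Sigma+I\preceq S\preceq\Sigma+3I,\qquad0\preceq C\preceq D\preceq C+2N\zeta I\preceq S .$$
This gives the first two claims. Since $T\succeq0$ and $Te_c=e_c$, every $f$ satisfies $\langle f,Tf\rangle\ge\langle f,e_c\rangle^2/\pi_c$. Thus $b_cb_c^\top\preceq\pi_cC\preceq\pi_cD$, which is the third claim. Finally, the map $V:a\mapsto a^\top z$ is a contraction into $L^2(\nu)$, and $A\preceq V^*TV+2N\zeta I$. The min-max principle gives the last claim.

(b) We have $\|q_c\|\le|a_c|$ by (a), and $\|e_c-q_c\|^2=\pi_c-2\Phi_c+\|q_c\|^2$.

(c) The matrix $S$ is a principal submatrix of $S'$, and $S'\theta_c'=b_c'$. The left side therefore equals $\Phi_c'-2\theta_c^\top b_c+\Phi_c=\Phi_c'-\Phi_c$.

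(d) Use $\Phi_c'=\max_\theta(2\theta^\top b_c'-\theta^\top S'\theta)$ with $\theta=(\theta_c,u)$, $u\in\mathbb R$. Let $\hat s$ be the stored estimate of $\mathbb E[f\psi]$. The new diagonal entry of $S'$ is at most $4$, so
$$\Phi_c'\ge\Phi_c+2u\big(\langle e_c,f\rangle-\hat s^\top\theta_c\big)-4u^2 .$$
Since $|\theta_c|\le|\theta_c|_S\le1$, we have $|\hat s^\top\theta_c-\langle q_c,f\rangle|\le N\zeta$. Optimizing over $u$ proves the claim. ∎

**Lemma 3.** *Suppose that the first $n_0$ units equal $1$ and that $\Phi<1-\gamma$. For every set $E$ with $\nu(E)\le\gamma/8$, there are $i\ne j$ with*
$$\nu\big(\{q_i\ge2\kappa,\ q_j\ge2\kappa\}\setminus E\big)\ge2\omega .$$

*Proof.* Put $b=\sum_cb_c=\mathbb E\psi$, so that $\sum_cq_c=b^\top S^{-1}\psi$. Let $u$ equal $1/n_0$ on the first $n_0$ coordinates and zero elsewhere. As in Lemma 2(b),
$$\Big\|1-\sum_cq_c\Big\|^2\le1-b^\top S^{-1}b\le1-2u^\top b+u^\top Su\le\frac3{n_0}.$$
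By Markov's inequality, $\sum_cq_c\ge1-\gamma/8$ outside a set of mass $\gamma/4$.

Consider a point where this bound holds and at most one $q_c$ reaches $2\kappa$. There $\max_cq_c\ge1-\gamma/8-2K\kappa=1-\gamma/4$, so $\sum_cq_c^2\ge1-\gamma/2$. If $p$ is the mass of the points where at least two heads reach $2\kappa$, then
$$1-\gamma>\Phi\ge\sum_c\|q_c\|^2\ge(1-\gamma/2)(1-p-\gamma/4).$$
Hence $p\ge\gamma/4$. Mass at least $\gamma/8$ remains after removing $E$, and there are fewer than $K^2/2$ pairs of classes. ∎

### A.2 Proof of Theorem 1

Let $\bar a_c$ be the empirical mean of $e_cz$. The classifier (1) maximizes $\hat q_c=(A\bar a_c)^\top z$. By Lemma 2(a), its bias satisfies
$$|a_c-Aa_c|^2\le a_c^\top(I-A)a_c\le\Phi_c-\Phi_c^2/\pi_c\le\pi_c-\Phi_c .$$
For every fixed symmetric matrix $B$, the identity $\sum_ce_c=1$ gives
$$\sum_c\mathbb E|B(\bar a_c-a_c)|^2\le\frac{\mathbb E|Bz|^2}{\ell}\le\frac{\operatorname{tr}B^2}{\ell}.\tag{2}$$
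Also $\operatorname{tr}A^2\le\operatorname{tr}A\le U+2N^2\zeta\le2U$. Therefore
$$\mathbb E\sum_c\|e_c-\hat q_c\|^2\le2\sum_c\|e_c-q_c\|^2+2\sum_c\mathbb E|a_c-A\bar a_c|^2\le4\gamma+\frac{4U}{\ell}.$$
At a misclassified point, $\sum_c(e_c-\hat q_c)^2\ge1/2$. The theorem follows. ∎

### A.3 Proof of Lemma 1

**Step 1: reweighting.** For $c\in\{i,j\}$, define on $R$
$$\rho_c=\frac{q_c-g_c}{g_c},\qquad w_c=\frac1{g_c}\sum_{k=0}^{r-1}(-\rho_c)^k,$$
and set $w_c=0$ outside $R$. Because $r$ is odd, the sum equals $(1+\rho_c^r)/(1+\rho_c)$, with value $r$ at $\rho_c=-1$. It is positive for every real $\rho_c$. Thus
$$w_c\ge0,\qquad w_cq_c=1+\rho_c^r\ \text{ on }R.$$
Validity gives $|\rho_c|\le\Lambda$ on $R$, and $|\rho_c|\le1/2$ outside a subset of $\nu$-mass $\eta$. Hence
$$\mathbb E_{\nu_R}|\rho_c|^r\le2^{-r}+\Lambda^r\eta/\omega=2^{1-r}\le\frac1{8t}.\tag{3}$$

**Step 2: the learner finds a witness.** Define nonnegative measures by $\mu_c(h)=\langle e_c,w_ch\rangle/\nu(R)$. Call $(c,h)\in\{i,j\}\times H$ a *witness* if
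$$|\mu_c(h)-\mathbb E_{\nu_R}h|>\frac1{4t}.$$
We claim that a witness exists with probability at least $1/4$.

If $h=1$ gives a witness, we are done. Otherwise the measure
$$\bar\mu(Q)=\tfrac12\mu_i\big(Q(\cdot,1)\big)+\tfrac12\mu_j\big(Q(\cdot,-1)\big)$$
has total mass within $1/(4t)$ of $1$. Let $\mu$ be its normalization. For $|Q|\le1$ we have $|\mu(Q)-\bar\mu(Q)|\le1/(4t)$. By A1, $\mu$ is labeled by a concept in $\mathcal C$.

Since $\nu(R)\ge\omega$, all answers in line 1 of Algorithm 1 are within $1/(2t)$ of their targets with probability at least $3/4$. Suppose this happens and there is no witness. Then each target is within $1/(2t)$ of $\mu(Q)$, so each answer is within $1/t$ of $\mu(Q)$. Moreover, the output $h$ of $L$ satisfies $\mathbb E_\mu[\sigma h(x)]\le1/(2t)$.

Now consider the oracle for $\mu$ that returns the estimate of line 1 when it is within $1/t$ of $\mu(Q)$, and returns $\mu(Q)$ otherwise. This oracle is legal. Run $L$ against it with the same coins and samples. On the event just described the two runs coincide and $L$ fails. By A2 that event has probability at most $1/2$. A witness therefore exists with probability at least $3/4-1/2$.

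As $|H|\le4t$, line 3 selects a witness with probability at least $1/(32t)$. For a witness, (3) gives
$$|\langle e_c-q_c,w_ch\rangle|\ge\nu(R)\Big(\frac1{4t}-\frac1{8t}\Big)\ge\frac{\omega}{8t}.\tag{4}$$

**Step 3: removing the unknown weight.** Fix a witness. Put $\Psi=0$ outside $R$, and on $R$ put
$$\Psi=\frac{\kappa h}{g_c}\bigoplus_{k=0}^{r-1}\Big(\frac{\varphi}{g_c}\Big)^{\otimes k}.$$
The function in line 4 is $f(x)=\Psi(x)^\top\Psi(x')/\Gamma$. The vector $J=\bigoplus_{k<r}(-\delta_c)^{\otimes k}$ satisfies $|J|^2\le r$ and $J^\top\Psi=\kappa w_ch$.

Let $v=\mathbb E[(e_c-q_c)\Psi]$. By (4), $|J^\top v|\ge\kappa\omega/(8t)$, so $|v|^2\ge\beta\Gamma$. Since $\|e_c-q_c\|\le1$, Cauchy–Schwarz gives
$$|v|^2=\mathbb E_{x'}\big[(e_c-q_c)(x')\,v^\top\Psi(x')\big]\le\Big(\mathbb E_{x'}\big(v^\top\Psi(x')\big)^2\Big)^{1/2}.$$
Because $\langle e_c-q_c,f\rangle=v^\top\Psi(x')/\Gamma$, we obtain $\mathbb E_{x'}\langle e_c-q_c,f\rangle^2\ge\beta^2$.

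**Step 4: the gain.** Rounding changes this inner product by at most $\zeta$. Use Lemma 2(c,d) and the inequality $(|u|-u')_+^2\ge u^2/2-u'^2$. They show that $\Phi$ increases by at least $\langle e_c-q_c,f\rangle^2/8-N^2\zeta^2$. The expected increase is therefore at least
$$\frac{\beta^2}{256\,t}-N^2\zeta^2\ge\Delta .\qquad∎$$

### A.4 Proof of Theorem 2

At all times, Lemma 2(a) gives
$$\alpha\operatorname{tr}F\le\sum_l\min(\lambda_l(A),\alpha)\le s(\alpha)+2N^2\zeta\le2\xi .\tag{5}$$
Since $(I-F)A=\alpha F$, it also gives
$$(I-F)a_ca_c^\top(I-F)\preceq\alpha F(I-F)\preceq\frac\alpha4I .\tag{6}$$

**The start of a phase.** By (2) and (5),
$$\sum_c\mathbb E|F(\bar a_c-a_c)|^2\le\frac{2\xi}{\alpha\ell}\le\frac{\alpha}{32}.$$
With probability at least $1/2$, the sum of these squared errors is at most $\alpha/16$. Condition on this event. By (6), every class $c$ then satisfies
$$|\theta_c-\hat\theta_c|_S=|a_c-F\bar a_c|\le\tfrac12\sqrt\alpha+\tfrac14\sqrt\alpha .$$

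**During the phase.** Say that a call is *active* if, when it begins, $\Phi<1-\gamma$ and $\Phi$ has grown by less than $\alpha/16$ in this phase. At an active call, Lemma 2(c) shows that $\theta_c$ has moved by at most $\sqrt\alpha/4$ in the current norm $|\cdot|_S$. Padding preserves this norm. Hence $\hat a_c=S^{1/2}\hat\theta_c$ satisfies $|a_c-\hat a_c|^2\le\alpha$.

We have $q_c-g_c=d_c^\top z$, where $d_c=F(a_c-\hat a_c)+(I-F)a_c$. By (6),
$$d_cd_c^\top\preceq2\alpha F^2+2\alpha F(I-F)=2\alpha F .$$
Thus $d_c=(2\alpha F)^{1/2}\delta_c$ with $|\delta_c|\le1$, and $q_c-g_c=\delta_c^\top\varphi$.

Let $E=\{|\varphi|>\kappa/2\}$. Outside $E$ we have $|q_c-g_c|\le\kappa/2$. By (5), $\mathbb E|\varphi|^2\le4\xi$, so $\nu(E)\le16\xi/\kappa^2=\gamma/8$. For the pair supplied by Lemma 3, the region $R$ contains $\{q_i\ge2\kappa,\ q_j\ge2\kappa\}\setminus E$, and the proposal is valid. By Lemma 1, each active call gains at least $\Delta/K^2$ in expectation.

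The total gain is at most $1$, so the expected number of active calls is at most $K^2/\Delta$. With probability at least $1/2$, some call of the phase is not active.

**All phases.** We have shown that, whatever the past, a phase reaches $\Phi\ge1-\gamma$ or gains $\alpha/16$ with probability at least $1/4$. After $17/\alpha$ such phases the subnetwork is $\gamma$-sufficient. The expected number of phases needed is thus at most $68/\alpha$, and $1360/\alpha$ phases suffice except with probability $1/20$.

Finally, $\operatorname{tr}T\le s(\alpha)/\alpha\le\xi/\alpha$. Theorem 1 with $\lceil4\xi/(\alpha\gamma)\rceil$ labels gives expected error at most $10\gamma=\varepsilon/10$. By Markov's inequality, the total failure probability is at most $1/20+1/20+1/10$.

Since $\alpha\le\xi/K\le\gamma$, the total number of labels is $O(\xi/\alpha^3)$. Since $\Gamma\le4/3$, the quantities $1/\Delta$, $N$ and $1/\zeta$ are polynomial in $t$ and $1/\alpha$. Section 3.4 gives the running time. ∎

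### A.5 Proof of Corollary 1

The operator $T$ has $K$ eigenvalues equal to $1$ on the span of the $e_c$. Its remaining eigenvalues sum to $\sum_c\chi_c^2$, which vanishes when $W=Y$. This gives the first two bounds on $s$. The third is immediate, and the fourth follows from
$$s(\alpha)\le\int_0^\infty\min\big((m/u)^{1+p},\alpha\big)\,du .$$
In each case, choose $\alpha$ so that the bound equals $\xi$ and apply Theorem 2. ∎

### A.6 Proof of Theorem 3

Consider a call at which $\Phi<1-\gamma$. By Lemma 2(a), $a_c=A^{1/2}o_c$ for some $o_c$ with $|o_c|\le1$, so $q_c=o_c^\top\varphi$. Also $\mathbb E|\varphi|^2\le\operatorname{tr}A\le2U$. The set $E=\{|\varphi|>\Lambda\kappa\}$ therefore has mass at most $\gamma/8$.

Fix $c$, and for a vector $v$ define
$$B(v)=\{x\notin E:\ |(o_c-v)^\top\varphi(x)|>\kappa/2\}.$$
Call $v$ *good* if $\nu(B(v))\le\eta$. Call step $k$ *helpful* if $x_k\in B(v_{k-1})$ and $\sigma_k$ is the sign of $(o_c-v_{k-1})^\top\varphi(x_k)$. If $v_{k-1}$ is not good, step $k$ is helpful with probability at least $\eta/2$. A helpful step satisfies
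$$|o_c-v_k|^2<|o_c-v_{k-1}|^2-\frac1{2\Lambda^2}+\frac1{4\Lambda^2}.$$
Since $|o_c-v_0|\le1$, the first $m_0$ steps cannot all be helpful. With probability at least $(\eta/2)^{m_0}$, the sequence therefore reaches a good vector within $m_0$ steps, using helpful steps only. The index $m$ selects that vector with probability $1/(m_0+1)$. In that case $\delta_c=o_c-v_m$ has norm at most $1$.

Suppose that the chosen pair is the one from Lemma 3 and that both guesses succeed. Then $\nu(R)\ge2\omega-2\eta\ge\omega$, and the proposal is valid. This has probability at least
$$p_0=\frac1{K^2}\left(\frac{(\eta/2)^{m_0}}{m_0+1}\right)^2 .$$
By Lemma 1, each call made while $\Phi<1-\gamma$ gains at least $p_0\Delta$ in expectation. The expected number of such calls is at most $1/(p_0\Delta)$. After $\lceil20/(p_0\Delta)\rceil$ calls, the subnetwork is $\gamma$-sufficient except with probability $1/20$. Theorem 1 with $\lceil4U/\gamma\rceil$ labels then gives total failure probability at most $1/5$, as before.

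We have $r=O(\log t)$, and $1/\omega$ and $1/\kappa$ are polynomial in $\Lambda$. Hence $1/(p_0\Delta)=t^{O(\Lambda^2\log\Lambda)}$, where $\Lambda^2=O(UK^2/\varepsilon^3)$. Section 3.4 gives the running time. ∎

### A.7 Proof of Proposition 1

Take $U$ shattered points and let $W=X=X'$. Then $T=I$ and $\operatorname{tr}T=U$. Give $U-2$ of the points mass $16\varepsilon/(U-2)$ each and independent uniform labels, and call these points light. The other two points share the remaining mass and have fixed opposite labels. The law of the unlabeled pairs does not depend on the labeling.

With at most $(U-2)/(64\varepsilon)$ labeled examples, each light point is unseen with probability at least $3/4$. The expected fraction of misclassified light points is then at least $3/8$. This fraction is at most $1$, so it exceeds $1/16$ with probability at least $1/3$. For some fixed labeling, the error therefore exceeds $\varepsilon$ with probability at least $1/3>1/5$. ∎
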